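# How many local solutions does the largest angle conic separation problem have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the widest revolution cone with apex at the origin that separates two finite sets in $\mathbb R^n$ is a nonconvex problem. We count its local solutions with positive aperture coefficient. Suppose that $N$ independent uniform directions are split into two classes by a cone of aperture coefficient $\kappa/\sqrt n$, with $\kappa>0$ fixed, $n\to\infty$ and $N/n\to\infty$. We prove that the expected number of local solutions is $e^{(1+o(1))m}$, where

$$m=c_*\,\frac{\kappa}{\varphi(\kappa)}\,\frac{n^2}{N},\qquad c_*=0.641\ldots,$$

and $\varphi$ is the standard normal density. The local solution is therefore unique with probability tending to one if $N\gg n^2$, whereas the expected number diverges if $n\ll N\ll n^2$. In the same model, the narrowest separating cone passes through $n$ data points with probability $e^{-(1+o(1))m}$.

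*Mathematics Subject Classification:* 90C26, 60D05, 52A22.

*Key words:* Conic separation, revolution cone, local solution, random polyhedron, norm maximization, Möbius transformation.

## 1 Introduction

Astorino, Gaudioso and Seeger [3] proposed to discriminate between two finite sets $\mathcal A,\mathcal B\subseteq\mathbb R^n\setminus\{0\}$ with a revolution cone

$$\Gamma_0(y,s)=\{x\in\mathbb R^n: s\|x\|=y^Tx\}.$$

The axis $y$ belongs to the unit sphere $\mathbb S_n$ of $\mathbb R^n$, and $s\in[0,1]$ is the aperture coefficient. Cones with a movable apex are treated in [4].

Only the directions of the data matter. Denote them by $x_1,\dots,x_N\in\mathbb S_n$, and put $\varepsilon_i=-1$ for the points of $\mathcal A$ and $\varepsilon_i=1$ for those of $\mathcal B$. The set of homogeneous separators is

$$G(\mathcal A,\mathcal B)=\{(y,s)\in\mathbb S_n\times[0,1]:\ \varepsilon_i(x_i^Ty-s)\le0\ \text{ for all } i\}.$$

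Maximizing $s$ over this set yields the *smallest angle* separator. This is a convex problem in disguise whenever its value is positive [3, Theorem 3.1]. The *largest angle* problem

$$\text{minimize } s\quad\text{subject to } (y,s)\in G(\mathcal A,\mathcal B)\tag{1}$$

is nonconvex. In [3] a relaxed version of (1) is handled with local methods, restarted from $2n+2$ initial points. This raises a question that seems not to have been studied: how many local solutions does (1) have, and how large must the sample be for a single one to remain?

We give two answers. If one averages over all splittings of a generic sample that are separable by a cone but not by a hyperplane through the origin, then $N\gg n$ is enough (Proposition 2.3). If uniform directions are labelled by a fixed cone containing a proportion of the sphere that tends to a limit in $(0,1/2)$, then the scale is $n^2$. For this model, Theorem 3.1 finds the logarithm of the expected number of local solutions, with its sharp constant, in the whole range $N\gg n\gg1$. It also shows that the same quantity governs the contact points of the smallest angle separator.

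Problem (1) amounts to maximizing a norm over a polyhedron, a task that is NP-hard in general [5]. The constraints coming from $\mathcal B$ are those of the negative margin perceptron [9]. When $\mathcal A$ is empty, the local solutions are special facets of a polytope inscribed in the sphere. For random points, such facets are counted in fixed dimension in [8], and all the facets are counted in growing dimension in [6].

Critical points of random landscapes are usually counted with the Kac–Rice formula. See [10] for the transition to a trivial landscape, [2, 12] for smooth empirical risks, and [11] for a statistical physics treatment of the perceptron. Nonsmooth empirical risks need not inherit a benign population landscape [14]. The results of [2, 11, 12] on empirical risks concern the exponential order $e^{\Theta(n)}$ when $N$ is proportional to $n$. That precision cannot detect the effect studied here, which is $e^{o(n)}$. Contact points have been studied for support vector machines when the dimension exceeds the sample size [1], the regime opposite to ours.

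Our starting point is a classical formula of Miles [13]. We do not evaluate the resulting integral. Instead we compare it, through a Möbius transformation, with the integral that counts the optimal vertices of a linear program, whose value is essentially $1$.

## 2 Local solutions as vertices

It is convenient to allow either class to be empty. Consider the polyhedron

$$P=\{w\in\mathbb R^n:\ \varepsilon_i(x_i^Tw-1)\le0\ \text{ for all } i\}.$$

The map $(y,s)\mapsto y/s$ is a homeomorphism from $G(\mathcal A,\mathcal B)\cap\{s>0\}$ onto $P\cap\{\|w\|\ge1\}$, and $s=1/\|w\|$. The separators with $s=0$ are the unit vectors of the recession cone $\{y:\varepsilon_ix_i^Ty\le0 \text{ for all } i\}$. We write $L$ for the number of local solutions to (1) with $s>0$.

**Definition 2.1.** *The sample is* generic *if $N>n$, any $n$ of its points are linearly independent, no $n+1$ of them lie on an affine hyperplane, and the projection of $0$ onto the affine hull of any $n$ of them has nonzero barycentric coordinates.*

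For a generic sample, exactly $n$ constraints are active at each vertex $w$ of $P$. The corresponding vectors $\varepsilon_ix_i$ generate the normal cone $K(w)$.

**Lemma 2.2.** *Suppose that the sample is generic and $P\ne\emptyset$.*

*(a) $L$ is the number of vertices $w$ of $P$ such that $w\in\operatorname{int}K(w)$.*

*(b) The number of vertices such that $-w\in\operatorname{int}K(w)$ is $1$ if $\mathcal A\neq\emptyset$ and the smallest angle separator contains $n$ data points. Otherwise it is $0$.*

*Proof.* A local maximizer of $\|\cdot\|^2$ on $P$ is a vertex, by strict convexity, and every vertex has norm at least $1$. Since $\|w+d\|^2=\|w\|^2+2w^Td+\|d\|^2$, a vertex is a local maximizer if and only if $w^Td<0$ for all its edge directions $d$. This proves (a).

A vertex $w$ is the least norm point of $P$ if and only if $-w\in K(w)$. By genericity this means $-w\in\operatorname{int}K(w)$. The least norm point is $0$ if $\mathcal A=\emptyset$, and it describes the smallest angle separator otherwise. □

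**Proposition 2.3.** *Fix a generic sample. The sum of $L$ over its $2^N$ splittings is $\binom Nn$. Among the splittings for which (1) is feasible and has positive optimal value, the proportion with $L>1$ is at most $n/(N-n)$.*

*Proof.* Any $n$ of the hyperplanes $x_i^Tw=1$ meet in one point $w=\sum\lambda_ix_i$, with all $\lambda_i\ne0$. This point satisfies the condition of Lemma 2.2(a) for exactly one splitting: take $\varepsilon_i=\operatorname{sign}\lambda_i$ for the $n$ chosen indices, and $\varepsilon_j=\operatorname{sign}(1-x_j^Tw)$ for the others.

The splittings in the second statement correspond to the bounded cells of a simple arrangement of $N$ hyperplanes. There are $\binom{N-1}n$ such cells [7], and each has $L\ge1$. Hence at most $\binom Nn-\binom{N-1}n=\frac n{N-n}\binom{N-1}n$ of them have $L>1$. □

## 3 Random data labelled by a cone

Fix $\kappa>0$ and an axis $y_0\in\mathbb S_n$, and let $s_0=\kappa/\sqrt n$. From now on $x_1,\dots,x_N$ are independent and uniform on $\mathbb S_n$, and

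$$\mathcal A=\{x_i:y_0^Tx_i>s_0\},\qquad \mathcal B=\{x_i:y_0^Tx_i\le s_0\}.$$

This covers any spherically symmetric distribution without an atom at $0$. The sample is generic almost surely, and $y_0/s_0\in P$.

Let $g$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. The expected proportion of points in $\mathcal A$ tends to $1-\Phi(\kappa)$. Put

$$\psi(\tau)=\mathbb E|\tau-g|=\tau\psi'(\tau)+2\varphi(\tau),\qquad\text{where }\ \psi'=2\Phi-1.$$

On $[0,\infty)$ the function $\tau^2\psi(\tau)$ increases from $0$ to $\infty$, while $\varphi$ decreases. So the equation

$$\tau^2\psi(\tau)=2\varphi(\tau)$$

has a unique positive root $\tau_*=0.764\ldots$. Define

$$c_*=\frac{\tau_*\psi(\tau_*)+\psi'(\tau_*)}{2\psi(\tau_*)^2}=0.641\ldots,\qquad m=c_*\frac{\kappa}{\varphi(\kappa)}\frac{n^2}N.$$

Let $V$ be the event that $\mathcal A\ne\emptyset$ and the smallest angle separator contains $n$ data points.

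**Theorem 3.1.** *Let $\kappa>0$ be fixed, and suppose that $n\to\infty$ and $N/n\to\infty$. Then*

$$\log\mathbb E L=(1+o(1))\,m\qquad\text{and}\qquad\log\mathbb P(V)=-(1+o(1))\,m.$$

The error is relative, so the statement is also informative when $m\to0$. The proof occupies Sections 4 to 6.

**Corollary 3.2.** *Let $\kappa>0$ be fixed.*

*(a) If $n\to\infty$ and $N/n^2\to\infty$, then (1) has exactly one local solution, except on an event of probability at most $(1+o(1))m$.*

*(b) If $n\to\infty$ and $N/n^2\to\beta\in(0,\infty)$, then $\mathbb EL$ and $1/\mathbb P(V)$ both tend to $\exp\big(c_*\kappa/(\beta\varphi(\kappa))\big)$.*

*(c) There are $\alpha_0$ and $n_0$ such that $e^{m/2}\le\mathbb EL\le e^{2m}$ whenever $n\ge n_0$ and $N\ge\alpha_0n$. In particular, $\mathbb EL$ is exponential in $n$ when $N=\lceil\alpha n\rceil$ with $\alpha\ge\alpha_0$ fixed.*

*Proof.* By Lemma 4.2 below, $P$ is bounded except on an event of probability $o(m)$. When $P$ is bounded, $L\ge1$ and no separator has $s=0$. Since $\mathbb P(L\ge2)\le\mathbb EL-1+\mathbb P(L=0)$, part (a) follows. Part (b) is immediate. If (c) failed, a sequence of counterexamples with $n\to\infty$ and $N/n\to\infty$ would contradict the theorem. □

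**Remark 3.3.** For $N=O(n^2)$, our result on $L$ concerns only its mean. We do not prove that several local solutions occur with probability bounded away from zero. Note also that we count the local solutions of (1) itself, not those of the relaxed model of [3].

## 4 An integral formula

Put $D=n/N$, so that $D\to0$, and $m$ is a constant multiple of $nD$. In particular $m=o(n)$. Throughout, $n$ is large, $c$ and $C$ are positive constants independent of $n$, and error terms are uniform over the range indicated.

### 4.1 The disagreement between two cones

For $y\in\mathbb S_n$, write $y_0=(\cos\omega)y+(\sin\omega)v$, where $\omega\in[0,\pi]$ and $v$ is a unit vector orthogonal to $y$. Let $\operatorname{err}(s,\omega)$ be the probability that a uniform point lies in exactly one of the caps $\{y^Tx>s\}$ and $\{y_0^Tx>s_0\}$. Set

$$\rho=\max\{\omega,\sqrt n|s-s_0|\},\qquad H(\sigma,\xi)=\mathbb E|\xi-\sigma g|.$$

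The function $H$ is a norm on $\mathbb R^2$, and $H(\sigma,\xi)=\sigma\psi(\xi/\sigma)$ for $\sigma>0$.

A unit vector with $y^Tx=s$ has the form $x=sy+\sqrt{1-s^2}\,u$, where $u$ is a unit vector of $y^\perp$. It satisfies $y_0^Tx>s_0$ if and only if $\sqrt n\,v^Tu>\tau(s,\omega)$, where

$$\tau(s,\omega)=\frac{\sqrt n\,T}{\sin\omega},\qquad T=\frac{s_0-s\cos\omega}{\sqrt{1-s^2}}.\tag{2}$$

**Lemma 4.1.** *(a) As $n\to\infty$ and $\rho\to0$, one has $\operatorname{err}(s,\omega)=(1+o(1))\,\varphi(\kappa)H(\omega,\sqrt n(s_0-s))$.*

*(b) For all $s\in[0,1]$ and $\omega\in[0,\pi]$, one has $\operatorname{err}(s,\omega)\ge c\min\{1,\rho\}$.*

*(c) As $n\to\infty$ and $\rho\to0$ with $\omega>0$, one has $\partial_s\operatorname{err}(s,\omega)=-\sqrt n\,\varphi(\kappa)\,[\psi'(\tau(s,\omega))+o(1)]$.*

*Proof.* The density of $(X_1,X_2)=\sqrt n(y^Tx,v^Tx)$ is $\frac{n-2}{2\pi n}(1-\|X\|^2/n)_+^{(n-4)/2}$. For $n\ge8$ it is at most $e^{-\|X\|^2/4}$, and it converges locally uniformly to the standard normal density.

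When $\rho$ is small, disagreement means that $X_1$ lies between $\sqrt n s$ and $(\kappa-X_2\sin\omega)/\cos\omega$. These endpoints are $\kappa+O(\rho(1+|X_2|))$. Their distance is $|\sqrt n(s_0-s)-\omega X_2|+O(\rho^2(1+|X_2|))$. Divide by $\rho$ and use dominated convergence to get (a).

Suppose that (b) fails along a sequence. By (a), $\rho$ stays away from $0$. Along a subsequence, $(\sqrt ns,\omega)$ converges in $[0,\infty]\times[0,\pi]$ to a point other than $(\kappa,0)$. Then $\operatorname{err}$ tends to the Gaussian measure of the symmetric difference of two distinct half-planes, one of them possibly empty. This measure is positive, a contradiction.

Let $f_n$ be the density of $y^Tx$, and let $F_n$ be the distribution function of $\sqrt n\,v^Tu$ for uniform $u$. Conditioning on $y^Tx$ gives $\partial_s\operatorname{err}=f_n(s)[1-2F_n(\tau(s,\omega))]$. Since $f_n(s)\sim\sqrt n\varphi(\kappa)$ and $F_n\to\Phi$ uniformly, (c) follows. □

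### 4.2 Counting vertices

Let $U$ be the uniform law of $\mathbf u=(u_1,\dots,u_n)\in(\mathbb S_{n-1})^n$. Let $\Delta(\mathbf u)$ be the absolute determinant of the vectors $(1,u_i)\in\mathbb R^n$, and let $Q$ be the probability measure with density $\Delta/\mathbb E_U\Delta$ with respect to $U$.

We use the spherical Blaschke–Petkantschin formula [13] in the following form. Write the affine hull of $x_1,\dots,x_n$ as $\{y^Tx=s\}$ with $s>0$, and put $x_i=sy+\sqrt{1-s^2}\,u_i$. Then $y$ is uniform, $s$ is independent of $y$ with density

$$p_1(s)=C_{1,n}(1-s^2)^{(n^2-2n-1)/2},\qquad 0<s<1,$$

and the conditional law of $\mathbf u$ given $(y,s)$ is $Q$. Here $y^\perp$ is identified with $\mathbb R^{n-1}$ so that $v$ is the first basis vector $e_1$. The angle $\omega$ has density $p_2(\omega)=C_{2,n}\sin^{n-2}\omega$. Both normalizing constants are $O(n)$.

The point $w=y/s$ is a vertex of $P$ exactly when the other $N-n$ points avoid the disagreement region, up to a null event. Expected vertex counts are therefore integrals with respect to

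$$d\mu=\binom Nn\,p_1(s)\,p_2(\omega)\,(1-\operatorname{err}(s,\omega))^{N-n}\,ds\,d\omega\,dQ(\mathbf u).\tag{3}$$

**Lemma 4.2.** *Both $\mu(\rho>\sqrt D/2)$ and $\mathbb P(P\text{ is unbounded})$ are $O(De^{-n})$.*

*Proof.* By Lemma 4.1(b), the first quantity is at most $(e/D)^n\exp(-cn/\sqrt D)$.

If $P$ is unbounded, its recession cone has an extreme ray, orthogonal to $n-1$ data points. If $y$ spans this ray, the remaining points avoid the disagreement region of $(y,0)$, whose measure is at least $c$. So the second quantity is at most $2\binom N{n-1}(1-c)^{N-n+1}$. Both bounds are $O(De^{-n})$, because $D\to0$. □

Set $t_i=\sqrt n\,e_1^Tu_i$ and $\bar t=n^{-1}\sum t_i$. Let $\beta_i(z)$ be the barycentric coordinates of $ze_1$ with respect to $u_1,\dots,u_n$. For $\eta\in\{+1,-1\}$, define

$$E_\eta(\tau,z)=\{\mathbf u:\ \eta\,\beta_i(z)(\tau-t_i)>0\ \text{ for all } i\},\qquad E_\eta(\tau)=E_\eta(\tau,0).$$

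Let $L_\eta$ be the number of vertices such that $\eta w\in\operatorname{int}K(w)$. By Lemma 2.2, $L_+=L$ and $L_-$ is the indicator of $V$. Theorem 3.1 thus says that $\log\mathbb EL_\eta=(\eta+o(1))m$.

By (2), $\varepsilon_i=\operatorname{sign}(\tau(s,\omega)-t_i)$. Moreover, $\sum\beta_i(0)x_i=sy=s^2w$. So $\eta w\in\operatorname{int}K(w)$ if and only if $\mathbf u\in E_\eta(\tau(s,\omega))$. Fix $\eta$, and let $M$ be the restriction of $\mu$ to the set

$$\{\rho\le\sqrt D,\ \ \mathbf u\in E_\eta(\tau(s,\omega))\}.$$

By Lemma 4.2,

$$\mathbb EL_\eta=\int dM+O(De^{-n}).\tag{4}$$

Now count instead the vertices such that $\eta y_0\in\operatorname{int}K(w)$. Such a vertex is the unique maximizer of $\eta y_0^Tw$ over $P$. Hence there is at most one, and almost surely there is exactly one when $P$ is bounded. For $\omega<\pi/2$, put

$$z(s,\omega)=\frac{s\tan\omega}{\sqrt{1-s^2}}.$$

Then $\sum\beta_i(z(s,\omega))x_i=(s/\cos\omega)y_0$. Lemma 4.2 gives

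$$\mu\big\{(s,\omega)\in\Omega,\ \ \mathbf u\in E_\eta(\tau(s,\omega),z(s,\omega))\big\}=1+O(De^{-n})\tag{5}$$

for every measurable $\Omega$ such that $\{\rho\le\sqrt D/2\}\subseteq\Omega\subseteq\{\rho\le2\sqrt D\}$.

## 5 Where the local solutions lie

We show that $M$ concentrates at a single point in suitable coordinates. Only estimates up to factors $e^{o(n)}$ are needed for this.

**Lemma 5.1.** *For each fixed $r\ge1$, one has $\|dQ/dU\|_{L^r(U)}=e^{o(n)}$.*

*Proof.* Let $\Delta_i$ be the absolute determinant of the $u_j$ with $j\ne i$. Expand $\Delta$ along its column of ones, and flip the signs of the $u_j$ independently. This shows that, under $U$, $\Delta$ has the law of $|\sum\pm\Delta_i|$ with independent signs. Hence $\|\Delta\|_1\ge\|\Delta_1\|_1$ and $\|\Delta\|_r\le n\|\Delta_1\|_r$.

The absolute determinant of a standard Gaussian matrix of order $n-1$ has the law of $\Delta_1$ times an independent positive factor, namely the product of its row lengths. It also has the law of a product of independent chi variables $\chi_1\cdots\chi_{n-1}$. The ratio $\|\cdot\|_r/\|\cdot\|_1$ is at least $1$ and is multiplicative over independent factors. Therefore

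$$\frac{\|\Delta_1\|_r}{\|\Delta_1\|_1}\le\prod_{k<n}\frac{\|\chi_k\|_r}{\|\chi_k\|_1}.$$

The product is $e^{o(n)}$, since its factors tend to $1$. □

Put

$$\sigma_*=\frac1{\psi(\tau_*)},\qquad\vartheta_*=\frac{\tau_*\psi(\tau_*)-\psi'(\tau_*)}{2\psi(\tau_*)},$$

and observe that

$$\sigma_*^2\psi'(\tau_*)+\sigma_*\vartheta_*=c_*.\tag{6}$$

**Lemma 5.2.** *Let $\tau_n\to\tau\in\mathbb R$, $\delta_n\to0$ and $\vartheta\in\mathbb R$. Let $\mathcal E_n=E_\eta(\tau_n)\cap\{|\bar t-\vartheta|\le\delta_n\}$. Then*

$$\limsup\frac1n\log Q(\mathcal E_n)\le\log\frac{\psi(\tau)}{\sqrt{2\pi}},$$

*and the inequality is strict unless $(\tau,\vartheta)=\eta(\tau_*,\vartheta_*)$.*

*Proof.* Reflection in $e_1^\perp$ preserves $Q$, exchanges $E_-(\tau)$ with $E_+(-\tau)$, and changes the sign of $\bar t$. So assume $\eta=+1$, and write $\beta_i=\beta_i(0)$. Since $\sum\beta_i(\tau_n-t_i)=\tau_n$, the event is eventually empty if $\tau<0$. So assume $\tau\ge0$. By Hölder's inequality and Lemma 5.1 with $r$ arbitrarily large, it suffices to prove the statement with $U$ in place of $Q$.

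*Step 1: a Gaussian representation.* Write $u_i=g_i/\|g_i\|$, with independent standard Gaussian vectors $g_i\in\mathbb R^{n-1}$. Put $r_i=\|g_i\|/\sqrt n$ and $\gamma_i=e_1^Tg_i=r_it_i$.

The linear dependencies among the $g_i$ form a line in $\mathbb R^n$, spanned by $(\beta_i/r_i)_i$. Given $\gamma$, this line is uniformly distributed in $\gamma^\perp$. Choose $\lambda^\circ$ on it, with an independent random sign and an independent length of law $\chi_{n-1}$. Set $\lambda=\lambda^\circ+g\gamma/\|\gamma\|$, with $g$ an independent standard normal variable. Then $\lambda$ and $\gamma$ are independent standard Gaussian vectors of $\mathbb R^n$.

Conditionally on the $g_i$, with probability at least $1/4$ one has

$$\operatorname{sign}\lambda_i^\circ=\operatorname{sign}\beta_i\ \text{ for all } i,\qquad|g|\le1,\qquad\big|\|\lambda\|^2-n\big|\le n^{3/4}.\tag{7}$$

Each of the sequences $\sqrt n(r_i-1)$, $t_i$ and $\gamma_i$ consists of independent variables that are sub-Gaussian uniformly in $n$. By the exponential Markov inequality, outside an event of probability $\exp(-cn^{5/4})$,

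$$\sum(r_i-1)^2\le n^{1/4},\qquad\|t\|^2\le n^{5/4},\qquad\|\gamma\|^2\le n^{5/4}.\tag{8}$$

Let $S=\{(l,x)\in\mathbb R^2:l(\tau-x)\ge0\}$, and let $d_S$ be the distance to $S$. Suppose that $\mathcal E_n$, (7) and (8) hold. Then $\lambda_i^\circ(r_i\tau_n-\gamma_i)>0$, so

$$d_S(\lambda_i,\gamma_i)\le|\lambda_i-\lambda_i^\circ|+|r_i\tau_n-\tau|.$$

Also $|\lambda^T\gamma|\le\|\gamma\|$ and $|\sum(\gamma_i-t_i)|\le n^{3/4}$. It follows that the four sums

$$\sum d_S(\lambda_i,\gamma_i)^2,\qquad\sum\lambda_i\gamma_i,\qquad\sum(\lambda_i^2-1),\qquad\sum(\gamma_i-\vartheta)$$

are all $o(n)$.

*Step 2: exponential tilting.* Fix $k\ge1$ and small real numbers $\alpha_1,\alpha_2$. Put

$$h(l,x)=lx-k\,d_S(l,x)^2+\alpha_1(l^2-1)+\alpha_2(x-\vartheta).$$

On the event just considered, $\sum h(\lambda_i,\gamma_i)=o(n)$. Markov's inequality yields

$$\limsup\frac1n\log U(\mathcal E_n)\le\log\iint\frac1{2\pi}\,e^{-(l-x)^2/2-kd_S^2+\alpha_1(l^2-1)+\alpha_2(x-\vartheta)}\,dl\,dx.$$

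On $S$ one has $|l|+|\tau-x|=|l-x+\tau|$. Hence $(l-x)^2/2+d_S^2\ge c(l^2+x^2)-C$ on the whole plane. For small $|\alpha_1|$, dominated convergence allows us to let $k\to\infty$, which restricts the integral to $S$.

Substitute $x=l+g$. The measure $(2\pi)^{-1}e^{-(l-x)^2/2}dl\,dx$ on $S$ becomes $(2\pi)^{-1/2}\varphi(g)\,dg\,dl$, with $l$ ranging between $0$ and $\tau-g$. Its mass is $\psi(\tau)/\sqrt{2\pi}$. If $\nu$ is its normalization, our bound becomes

$$\log\frac{\psi(\tau)}{\sqrt{2\pi}}+\log\mathbb E_\nu e^{\alpha_1(l^2-1)+\alpha_2(x-\vartheta)}.\tag{9}$$

The choice $\alpha_1=\alpha_2=0$ proves the inequality.

*Step 3: strictness.* Gaussian integration by parts gives, with all functions evaluated at $\tau$,

$$\mathbb E\,g|\tau-g|=-\psi',\qquad\mathbb E(\tau-g)|\tau-g|=\tau\psi+\psi',\qquad\mathbb E|\tau-g|^3=(\tau^2+2)\psi+\tau\psi'.$$

Therefore

$$\mathbb E_\nu l^2-1=\frac{\tau^2\psi-2\varphi}{3\psi},\qquad\mathbb E_\nu x=\frac{\tau\psi-\psi'}{2\psi}.$$

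Unless $(\tau,\vartheta)=(\tau_*,\vartheta_*)$, the last term of (9) has a nonzero gradient at $(\alpha_1,\alpha_2)=0$. It then takes negative values arbitrarily near that point. □

We now introduce the rescaled variables

$$\sigma=\frac{\varphi(\kappa)\,\omega}D,\qquad\xi=\frac{\varphi(\kappa)\sqrt n(s_0-s)}D,\qquad Z=(\sigma,\xi,\bar t),\qquad X=1+\sigma+|\xi|+|\bar t|.$$

Let $Z_\eta=(\sigma_*,\eta\sigma_*\tau_*,\eta\vartheta_*)$.

**Proposition 5.3.** *For every neighborhood $\mathcal N$ of $Z_\eta$ there is $c>0$ such that, for large $n$,*

$$\int_{Z\notin\mathcal N}e^{cnX}\,dM\le e^{-cn}.$$

*Proof.* On $\{\rho\le\sqrt D\}$ one has

$$p_1(s)\le e^{-n\kappa^2/2+o(n)},\qquad p_2(\omega)\le Cn\,\omega^{n-2},\qquad(N-n)\operatorname{err}=(1+o(1))nH(\sigma,\xi).$$

Insert these estimates and $\binom Nn\le(e/D)^n$ into (3). The powers of $D$ cancel exactly, and one obtains

$$dM\le e^{o(n)}(e\sqrt{2\pi})^n\,\sigma^{n-2}e^{-(1+o(1))nH(\sigma,\xi)}\,\mathbf 1_{E_\eta(\tau(s,\omega))}\,d\sigma\,d\xi\,dQ.\tag{10}$$

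Furthermore, by (2),

$$\tau(s,\omega)=(1+o(1))\,\xi/\sigma+O(\omega).\tag{11}$$

One has $\mathbb E_Ue^{\theta t_1}\le e^{\theta^2}$ for all real $\theta$. By Lemma 5.1 and the Cauchy–Schwarz inequality, $\mathbb E_Qe^{n|\bar t|}\le e^{Cn}$. Since $H$ is a norm, (10) gives, for some $\delta>0$,

$$\int e^{\delta nX}dM\le e^{Cn}.\tag{12}$$

In particular, $M(X>R)\le e^{-n}$ for a large constant $R$.

We claim that every point $Z'=(\sigma',\xi',\vartheta)\ne Z_\eta$ with $\sigma'\ge0$ has a neighborhood of exponentially small $M$-measure. If $\sigma'=0$, this follows from the factor $\sigma^{n-2}$ in (10).

Let $\sigma'>0$ and $\tau=\xi'/\sigma'$. If the claim failed, then along a subsequence there would be balls centered at $Z'$, with radii tending to $0$ and measures at least $e^{-o(n)}$. By (10), (11) and Lemma 5.2, the exponential rate of these measures is at most

$$1+\log(\sigma'\psi(\tau))-\sigma'\psi(\tau)\le0.$$

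A rate equal to $0$ requires both $\sigma'\psi(\tau)=1$ and equality in Lemma 5.2. This forces $Z'=Z_\eta$, and the claim is proved.

By compactness, $M(Z\notin\mathcal N)\le e^{-c_1n}$ for some $c_1>0$. Hölder's inequality and (12) give, for $0<\theta<1$,

$$\int_{Z\notin\mathcal N}e^{\theta\delta nX}dM\le e^{\theta Cn-(1-\theta)c_1n}.$$

It remains to take $\theta$ small. □

## 6 Comparison with a linear program

The sets counted in (4) and (5) differ in one respect: barycentric coordinates are taken at $0$ in the first and at $ze_1$ in the second. A Möbius transformation carries one point to the other.

**Lemma 6.1.** *Let $0\le z<1$ and $z\tau<\sqrt n$. Then $Q(E_\eta(\tau,z))=\int_{E_\eta(\tilde\tau)}J_z\,dQ$, where*

$$\tilde\tau=\frac{\tau-z\sqrt n}{1-z\tau/\sqrt n},\qquad J_z(\mathbf u)=\prod_{i=1}^n\left(\frac{\sqrt{1-z^2}}{1+zt_i/\sqrt n}\right)^{n-1}.$$

*Proof.* For $u=(a,u')\in\mathbb S_{n-1}$, with $a\in\mathbb R$, set

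$$B(u)=\frac{(a+z,\ \sqrt{1-z^2}\,u')}{1+za},\qquad j(u)=\frac{\sqrt{1-z^2}}{1+za}.$$

The map $B$ is a conformal bijection of $\mathbb S_{n-1}$ with dilation $j$, so its Jacobian is $j^{n-2}$. Moreover,

$$(1,B(u))=j(u)\left(\frac{1+za}{\sqrt{1-z^2}},\frac{a+z}{\sqrt{1-z^2}},u'\right).$$

The vector in parentheses is the image of $(1,u)$ under a linear map of determinant $1$. That map sends $(1,0)$ to a positive multiple of $(1,ze_1)$.

Consequently, replacing each $u_i$ by $B(u_i)$ multiplies $\Delta$ by $\prod j(u_i)$. Also, the barycentric coordinates of $ze_1$ with respect to the $B(u_i)$ have the same signs as those of $0$ with respect to the $u_i$. Finally, $\tau-\sqrt n\,e_1^TB(u_i)$ has the sign of $\tilde\tau-t_i$. The formula follows by a change of variables. □

**Proposition 6.2.** *There is a positive function $W(s,\omega,\mathbf u)$ on $\{\rho\le\sqrt D\}$ with the following properties.*

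*(a) $\int W\,dM=1+O(De^{-n})$.*

*(b) $|\log W|\le C\min\{mX^2,\ n\sqrt D\,X\}$.*

*(c) Uniformly for $Z$ in a compact subset of $\{\sigma>0\}$,*

$$\log W=-\frac{\kappa}{\varphi(\kappa)}\,nD\,\big[\sigma^2\psi'(\xi/\sigma)+\sigma\bar t+o(1)\big].$$

*Proof.* Fix $\omega$, and regard $T$ in (2) as a function of $s$. Put $\zeta=s/(\cos\omega\sqrt{1-s^2})$, so that $z(s,\omega)=\zeta\sin\omega$. For the pair $(\tau(s,\omega),z(s,\omega))$, the threshold in Lemma 6.1 is $\tilde\tau=\sqrt n\,\tilde T/\sin\omega$, where

$$\tilde T=\frac{T-\zeta\sin^2\omega}{1-\zeta T}=T+\frac{\zeta\,(T^2-\sin^2\omega)}{1-\zeta T}.$$

On $\{\rho\le2\sqrt D\}$ one has

$$\zeta\sim\frac\kappa{\sqrt n},\quad\zeta'=O(1),\quad T=O\Big(\frac\rho{\sqrt n}\Big),\quad T'=\frac{ss_0-\cos\omega}{(1-s^2)^{3/2}}=-1+o(1),\quad T''=O(1).$$

In particular $\zeta T<1$, so Lemma 6.1 applies. Also $\tilde T-T=O(\rho^2/\sqrt n)$ and $\tilde T'-T'=O(\rho)$.

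Thus, for $\rho(s,\omega)\le\sqrt D$, the equation $\tilde T(\tilde s)=T(s)$ has a unique solution $\tilde s$ with $\rho(\tilde s,\omega)\le2\sqrt D$. By the mean value and implicit function theorems,

$$\tilde s-s=(1+o(1))\frac\kappa{\sqrt n}(T^2-\sin^2\omega)=O\Big(\frac{\rho^2}{\sqrt n}\Big),\qquad\frac{d\tilde s}{ds}=1+O(\rho).\tag{13}$$

The image $\Omega$ of $\{\rho\le\sqrt D\}$ under $(s,\omega)\mapsto(\tilde s,\omega)$ is admissible in (5). Write (5) as an integral in $(\tilde s,\omega)$, apply Lemma 6.1, and change variables from $\tilde s$ to $s$. This proves (a), with

$$W=\frac{d\tilde s}{ds}\cdot\frac{p_1(\tilde s)}{p_1(s)}\cdot\left(\frac{1-\operatorname{err}(\tilde s,\omega)}{1-\operatorname{err}(s,\omega)}\right)^{N-n}\cdot J_{z(\tilde s,\omega)}(\mathbf u).$$

We estimate the logarithms of the four factors. By (13), the first is $O(\rho)$. Since $(\log p_1)'=O(n^{3/2})$, the second is $O(n\rho^2)$. By Lemma 4.1(c) and (13), the third is

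$$N\kappa\varphi(\kappa)\,(T^2-\sin^2\omega)\,[\psi'(\tau(\hat s,\omega))+o(1)]\tag{14}$$

for some $\hat s$ between $s$ and $\tilde s$. Since $z(\tilde s,\omega)\sim\kappa\omega/\sqrt n$ and $|t_i|\le\sqrt n$, the fourth is

$$-(1+o(1))\,n\kappa\omega\,\bar t+O(n\rho^2).\tag{15}$$

Altogether, $|\log W|\le C(N\rho^2+n\rho(1+|\bar t|))$. Using $\rho\le C\min\{DX,\sqrt D\}$, one gets (b).

In the setting of (c), $\rho$ and $\omega$ are both of order $D$. Hence $\rho+n\rho^2=o(nD)$ and $T^2=o(\omega^2)$. By (11) and (13), $\tau(\hat s,\omega)=\xi/\sigma+o(1)$. Substituting $\omega=D\sigma/\varphi(\kappa)$ in (14) and (15) gives (c). □

*Proof of Theorem 3.1.* Fix $\delta\in(0,1)$. The bracket in Proposition 6.2(c) equals $\eta c_*+o(1)$ at $Z_\eta$, by (6) and because $\psi'$ is odd. So there is a neighborhood $\mathcal N$ of $Z_\eta$ on which $|\log W+\eta m|\le\delta m$ for large $n$. Thus

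$$\int_{Z\in\mathcal N}W\,dM=e^{-m'}M(Z\in\mathcal N)\qquad\text{for some } m' \text{ with }|m'-\eta m|\le\delta m.$$

Let $c\le1$ be given by Proposition 5.3, and put $b=M(Z\notin\mathcal N)\le e^{-cn}$. By Proposition 6.2(b), for large $n$,

$$|W-1|\le|\log W|\,e^{|\log W|}\le CmX^2e^{Cn\sqrt DX}\le Cm\,e^{cnX}.$$

Hence $\int_{Z\notin\mathcal N}W\,dM=b+O(me^{-cn})$. Since $D=O(m)$, Proposition 6.2(a) now gives

$$e^{-m'}M(Z\in\mathcal N)=1-b+O(me^{-cn}).$$

Combining this with (4), we obtain

$$e^{-m'}\,\mathbb EL_\eta=1+b\,(e^{-m'}-1)+O(me^{2m-cn})=1+O(me^{2m-cn}).$$

Because $m=o(n)$, the last error is both $o(1)$ and $o(m)$. Therefore $\log\mathbb EL_\eta=m'+o(m)$. As $\delta$ is arbitrary, $\log\mathbb EL_\eta=(\eta+o(1))m$. □
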